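\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{A Short Proof of the Regret Lower Bound\\ for Disincentivizing Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
To prevent filter bubbles, Borgs, Chayes, Ikeokwu, and Vitercik require a platform to show each user each category of content with at least $\gamma$ times its average probability across users. Their main theorem is a lower bound on the regret of a platform that learns under this constraint with $n$ users, two categories, and $T$ timesteps. We prove a stronger bound, $\max\{(1-\gamma)n\sqrt{T}/17,\ \sqrt{nT}/8\}$, in about a page. The proof arranges the users in pairs with opposite tastes, so that the population average cancels from the constraint. What remains is the problem of guessing the bias of a coin, which takes one application of the Cauchy--Schwarz inequality. As a supplement, we extend the pairing to $k$ categories and show that the minimax regret is $\tilde\Theta\big(((1-\gamma)n+\sqrt n)\sqrt{kT}\big)$ for every $\gamma\in[0,1]$ and $T\ge nk$.
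\end{abstract}

\section{Introduction}

A recommender system that only maximizes engagement ends up showing each user her favorite kind of content and nothing else. Borgs, Chayes, Ikeokwu, and Vitercik~\cite{BCIV} counter these filter bubbles with a cap on personalization. Each user's distribution over content must be, coordinate by coordinate, at least $\gamma$ times the population's average distribution. The platform does not know its users' tastes, so it faces $n$ bandit problems that are tied together by the cap.

The main theorem of Borgs et al.\ bounds the cost of learning in this model from below. With two categories of content, every policy has worst-case regret $\Omega(\sqrt{nT})$, and this rises to $\Omega(n\sqrt T)$ when $\gamma\le\frac12$. In this paper, we give a short and self-contained proof of that theorem.

\subsection{Our contributions}

\paragraph{A short proof of the lower bound.}
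We show that for all $n$, $T$, and $\gamma$, the minimax regret with two arms is at least
\[
\max\left\{\frac{(1-\gamma)n\sqrt T}{17},\ \frac{\sqrt{nT}}{8}\right\}.
\]
This improves both constants of \cite[Theorem 5.3]{BCIV} and removes a negative term of order $\gamma\sqrt{nT}$. The entire proof is in Section~\ref{sec:two}.

\textbf{Key challenge.} A bound that is linear in $n$ must add up the losses of many users, but the cap couples all of them through the population average. We give the users opposite tastes in pairs. The reward from a pair then depends only on the \emph{difference} between its two members' recommendations, and the population average cancels from that difference. The cap limits the difference to a $1-\gamma$ fraction of its unconstrained range, and the benchmark reaches this limit for all pairs at once. Each pair is therefore an ordinary two-point problem with its stakes multiplied by $1-\gamma$.

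\paragraph{More arms and tightness.}
Section~\ref{sec:more} contains two supplements, neither of which is used in the main proof. The first extends the lower bound to $k$ arms. The second is an upper bound showing that for $T\ge nk$, our instances are the hardest ones up to a logarithmic factor.

\subsection{Related work}

Celis et al.~\cite{Celis} introduced constrained bandits as a way to limit polarization, using fixed bounds on the probability of each type of content. The model and the theorem that we study are due to Borgs et al.~\cite{BCIV}. The only earlier proof we know is theirs \cite[Appendix E]{BCIV}. Like them, we use many independent hidden bits for the term that is linear in $n$, and identical users for the $\sqrt{nT}$ term. The proofs differ in three ways.
\begin{itemize}
\item \emph{The constraint.} They draw each user's taste independently. The learner and the benchmark then each lose a term proportional to $\gamma n$, and these terms are cancelled approximately, using a conditional binomial expectation and Stirling's formula. With pairs, the cancellation is exact and takes one line.
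\item \emph{Adaptivity.} In their instances, what the platform observes depends on the arm it plays. They compute the KL divergence between two mixtures of adaptive histories, and then apply the Markov and Bretagnolle--Huber inequalities. In our instances both arms reveal the same coin flip, so we compare two product distributions directly.
\item \emph{One estimate for both terms.} They carry out a separate divergence calculation for each term. We use the same lemma for both.
\end{itemize}

Our statistical ingredients are classical. Two-armed Bernoulli bandits whose means sum to one were studied by Bather~\cite{Bather} and by Kobzar and Kohn~\cite{KK}, and it is well known that their two arms carry the same information. The estimate in Lemma~\ref{lem:sign} is Le Cam's inequality between total variation and Hellinger distance \cite[Section 2.4]{Tsybakov}, whose proof we include. Summing over independent hidden signs is Assouad's method~\cite{Assouad}. Perturbing coordinates in opposite pairs to keep a sum fixed is a familiar device in statistics; see, for example, Paninski~\cite{Paninski}. Our contribution is the observation that this device decouples the personalization constraint.

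The $k$-armed supplement combines pairing with the averaging argument of Auer et al.~\cite{ACFS}. The upper bound uses a variant of UCB~\cite{ACF}. It alternates between personalized and shared rounds, following the community-forum interpretation that Borgs et al.\ give after their Lemma 4.1.

\section{Notation and model}\label{sec:model}

We work in Formulation 1 of \cite{BCIV}. We write $[n]=\{1,\dots,n\}$, and a bar denotes an average over users, as in $\bar p=\frac1n\sum_i p_i$. A \emph{sign} is an element of $\{-1,1\}$.

\paragraph{Problem definition.}
There are $n\ge1$ users, $k\ge2$ arms, and a parameter $\gamma\in[0,1]$. An instance $\nu$ assigns to each user $i$ and arm $j$ a reward distribution on $[0,1]$, with mean $\mu_{i,j}$. A \emph{profile} $p=(p_1,\dots,p_n)$ lists a distribution over arms for each user. It is \emph{feasible} if
\begin{equation}\label{eq:cap}
p_{i,j}\ge\gamma\bar p_j\qquad\text{for all } i\in[n],\ j\in[k].
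\end{equation}

\paragraph{Interaction between platform and users.}
In each round $t\in[T]$, a randomized policy $\pi$ looks at the history of arms and rewards and chooses an arm for every user. It then observes one fresh, independent reward per user, drawn from the chosen arm. Let $p^{(t)}$ be the profile of marginal distributions of these choices, given the history. As in Formulation 1, policies must keep $p^{(t)}$ feasible in every round.

\paragraph{Regret.}
The regret of a policy and the minimax regret are
\[
R_T(\pi,\nu)=T\max_{p\text{ feasible}}\sum_{i=1}^n\mu_i\cdot p_i-\E\left[\sum_{t=1}^T\sum_{i=1}^n\mu_i\cdot p_i^{(t)}\right],
\qquad
R^*_k=\inf_\pi\sup_\nu R_T(\pi,\nu).
\]
To bound $R_k^*$ from below, it suffices to bound the expected regret of an arbitrary policy on a random instance.

\section{Regret analysis}

\subsection{Regret lower bound for two arms}\label{sec:two}

\begin{theorem}\label{thm:main}
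For all $n\ge1$, $T\ge1$, and $\gamma\in[0,1]$,
\[
R_2^*\ge\max\left\{\frac{(1-\gamma)n\sqrt T}{17},\ \frac{\sqrt{nT}}{8}\right\}.
\]
\end{theorem}

\begin{proof}
The second term is Lemma~\ref{lem:same} below, and it is the larger term when $n=1$. For $n\ge2$, the first term follows from Lemma~\ref{lem:pairs}, since $\lfloor n/2\rfloor\ge n/3$ and $3\sqrt{32}<17$.
\end{proof}

Because $17<8e\sqrt8$ and $8<16e$, we recover the theorem of Borgs et al.

\begin{corollary}[{\cite[Theorem 5.3]{BCIV}}]
For all $n\ge1$, $T\ge4$, and $\gamma\in[0,1]$,
\[
R_2^*\ge\max\left\{\sqrt{\frac T8}\left(\frac n{8e}-\gamma\left(\frac n{8e}+\sqrt{\frac n{2\pi}}\right)\right),\ \frac{\sqrt{nT}}{16e}\right\}.
\]
\end{corollary}

To prove the lemmas, we describe a profile by the vector $z\in[-1,1]^n$ with $z_i=p_{i,1}-p_{i,2}$. Substituting $p_i=\left(\frac{1+z_i}2,\frac{1-z_i}2\right)$ into \eqref{eq:cap} shows that $z$ is feasible exactly when
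\begin{equation}\label{eq:capz}
|z_i-\gamma\bar z|\le1-\gamma\qquad\text{for all } i\in[n].
\end{equation}
For $\theta\in[-1,1]^n$, let $\nu_\theta$ be the instance with Bernoulli rewards of means $\mu_i=\left(\frac{1+\theta_i}2,\frac{1-\theta_i}2\right)$. On this instance, $z$ earns $\frac12(n+\theta\cdot z)$ per round. Thus, for any feasible $z^\circ$,
\begin{equation}\label{eq:regret}
R_T(\pi,\nu_\theta)\ge\frac12\sum_{t=1}^T\E\left[\theta\cdot\big(z^\circ-z^{(t)}\big)\right].
\end{equation}

We first show that a policy cannot reliably learn a sign that is faintly hidden in the tastes of a set of users.

\begin{lemma}\label{lem:sign}
Let $B\subseteq[n]$ be nonempty and let $\delta=1/(2\sqrt{|B|T})$. Suppose $\theta^+,\theta^-\in[-1,1]^n$ agree outside $B$, and $\theta^+_i=-\theta^-_i\in\{-\delta,\delta\}$ for $i\in B$. Draw a uniform sign $s$ and run any policy on $\nu_{\theta^s}$. Then every function $f$ of the history with $|f|\le c$ satisfies $\E[sf]\le c/2$.
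\end{lemma}

\begin{proof}
Given $s$, draw independent signs $\xi_{t,i}$ with means $\theta_i^s$. In round $t$, let user $i$'s reward be $\frac{1+\xi_{t,i}}2$ if she is shown arm 1 and $\frac{1-\xi_{t,i}}2$ if she is shown arm 2. These rewards have the correct distribution, and the history is determined by the $\xi_{t,i}$ and the policy's internal randomness. Condition on that randomness and on the $\xi_{t,i}$ with $i\notin B$; these are independent of $s$ and the remaining signs. Then $f$ is a fixed function of $N=|B|T$ signs.

Let $P_\pm$ be the joint mass function of those $N$ signs given $s=\pm1$. The vectors $u_\pm=\sqrt{P_\pm}$ have Euclidean norm one. Their inner product $\rho$ factors over the $N$ signs:
\[
\rho=\left(2\sqrt{\tfrac{1+\delta}2\cdot\tfrac{1-\delta}2}\right)^N,
\qquad\text{so}\qquad
\rho^2=(1-\delta^2)^N\ge1-N\delta^2=\tfrac34.
\]
Since $P_+-P_-=(u_+-u_-)(u_++u_-)$ pointwise, the Cauchy--Schwarz inequality gives
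\[
\E[sf]=\frac12\sum_xf(x)\big(P_+(x)-P_-(x)\big)
\le\frac c2\,\|u_+-u_-\|_2\,\|u_++u_-\|_2
=c\sqrt{1-\rho^2}\le\frac c2.\qedhere
\]
\end{proof}

For the first term of Theorem~\ref{thm:main}, we hide one sign in each pair of users.

\begin{lemma}\label{lem:pairs}
$R_2^*\ge(1-\gamma)\lfloor n/2\rfloor\sqrt{T/32}$.
\end{lemma}

\begin{proof}
Let $m=\lfloor n/2\rfloor$ and $\delta=1/(2\sqrt{2T})$. Draw independent uniform signs $s_1,\dots,s_m$ and set
\[
\theta=\delta\,(s_1,-s_1,\ s_2,-s_2,\ \dots,\ s_m,-s_m),
\]
with a final zero if $n$ is odd. The vector $z^\circ=(1-\gamma)\theta/\delta$ has average zero, so it satisfies \eqref{eq:capz}. On the other hand, \eqref{eq:capz} and the triangle inequality give
\[
\big|z^{(t)}_{2\ell-1}-z^{(t)}_{2\ell}\big|\le2(1-\gamma).
\]
Apply Lemma~\ref{lem:sign} to this difference with $B=\{2\ell-1,2\ell\}$, conditionally on the hidden signs other than $s_\ell$. By \eqref{eq:regret}, the expected regret is at least
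\[
\frac\delta2\sum_{t=1}^T\sum_{\ell=1}^m\Big(2(1-\gamma)-\E\big[s_\ell\big(z^{(t)}_{2\ell-1}-z^{(t)}_{2\ell}\big)\big]\Big)
\ge\frac\delta2\,Tm(1-\gamma)=(1-\gamma)m\sqrt{\frac T{32}}.\qedhere
\]
\end{proof}

For the second term, we hide a single sign in the whole population.

\begin{lemma}\label{lem:same}
$R_2^*\ge\sqrt{nT}/8$.
\end{lemma}

\begin{proof}
Let $\delta=1/(2\sqrt{nT})$, draw a uniform sign $s$, and set $\theta=\delta(s,\dots,s)$. The vector $z^\circ=(s,\dots,s)$ satisfies \eqref{eq:capz}, and $|\bar z^{(t)}|\le1$. By \eqref{eq:regret} and Lemma~\ref{lem:sign} with $B=[n]$, the expected regret is at least
\[
\frac{\delta n}2\sum_{t=1}^T\Big(1-\E\big[s\bar z^{(t)}\big]\Big)\ge\frac{\delta nT}4=\frac{\sqrt{nT}}8.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Regret bounds for any number of arms}\label{sec:more}

The same two populations are hard for every $k$, once we hide an arm in place of a sign. We prove this in Appendix~\ref{app:lower}.

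\begin{theorem}\label{thm:k}
For all $n\ge1$, $k\ge2$, and $\gamma\in[0,1]$,
\[
R_k^*\ge\frac{\sqrt{nkT}}{23}\quad\text{if } T\ge\frac k{4n},
\qquad\text{and}\qquad
R_k^*\ge\frac{(1-\gamma)n\sqrt{kT}}{96}\quad\text{if } T\ge\frac k4.
\]
\end{theorem}

The first inequality contains the $k$-armed bound of \cite[Lemma 5.6]{BCIV}, which is $\sqrt{nT(k-1)}/(16e)$ for $T\ge7(k-1)/n$. The second matches their $\tilde O(n\sqrt{kT})$ upper bound \cite[Theorem 5.1]{BCIV} for each fixed $\gamma<1$. The factor $1-\gamma$ is also correct, as we show in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For all $n\ge1$, $k\ge2$, $T\ge1$, and $\gamma\in[0,1]$,
\[
R_k^*\le8\big((1-\gamma)n+\sqrt n\big)\sqrt{kT\log(nkT)}+nk+2.
\]
\end{theorem}

For $T\ge nk$, the minimax regret is therefore $\big((1-\gamma)n+\sqrt n\big)\sqrt{kT}$, up to a factor of order $\sqrt{\log(nkT)}$.

\section{Conclusions and discussion}

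The lower bound of Borgs et al.\ rests on two facts: the cap limits how differently two users can be treated, and a faint bias in a coin is hard to detect. A population of opposing pairs gives the term $(1-\gamma)n\sqrt T$, and a unanimous population gives the term $\sqrt{nT}$. The two terms cross when $1-\gamma$ is of order $n^{-1/2}$.

We have not optimized the constants. We also leave open whether the logarithm in Theorem~\ref{thm:upper} can be removed, and how the minimax regret depends on the penalty in the two penalized formulations of~\cite{BCIV}.

\appendix

\section{Proof of the lower bound for $k$ arms (Section~\ref{sec:more})}\label{app:lower}

Both appendices use the fact that the feasible profiles are exactly those of the form
\begin{equation}\label{eq:mix}
p_i=(1-\gamma)q_i+\gamma\bar q,\qquad\text{where $q$ is an arbitrary profile.}
\end{equation}
Such a profile has $\bar p=\bar q$, so it is feasible. Conversely, given a feasible $p$, take $q_i=(p_i-\gamma\bar p)/(1-\gamma)$ if $\gamma<1$, and $q_i=p_i=\bar p$ if $\gamma=1$.

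We also use Pinsker's inequality \cite[Section 2.4]{Tsybakov}: if $0\le G\le c$, then $\E_QG\le\E_PG+c\sqrt{D(P\|Q)/2}$, where $D$ is the KL divergence.

\begin{proof}[Proof of Theorem~\ref{thm:k}]
We form $m$ disjoint blocks of $g$ users, give each user in a block a sign $v_i$, and define a constant $c$, in one of two ways.
\begin{itemize}
\item \emph{One block:} $m=1$, $g=n$, every $v_i=1$, and $c=n$.
\item \emph{Pairs:} $m=\lfloor n/2\rfloor$, $g=2$, each block has signs $(1,-1)$, and $c=1-\gamma$.
\end{itemize}
Let $F_{\ell,j}(p)$ be the sum of $v_ip_{i,j}$ over the users $i$ in block $\ell$. Both constructions have the following properties.
\begin{enumerate}
\item[(a)] Every feasible $p$ satisfies $\sum_j\max\{F_{\ell,j}(p),0\}\le c$ for each $\ell$.
\item[(b)] For every $J\in[k]^m$, some feasible $p$ satisfies $F_{\ell,J_\ell}(p)=c$ for all $\ell$.
\end{enumerate}
For one block, (a) is an equality, and (b) holds by showing everyone arm $J_1$. For a pair $(i,i')$, property (a) follows by summing $\max\{p_{i,j}-p_{i',j},0\}\le p_{i,j}-\gamma\bar p_j$ over $j$. Property (b) follows from \eqref{eq:mix}, with $q_i$ concentrated on $J_\ell$ and $q_{i'}$ on any other arm.

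Assume that $gT\ge k/4$, and let $\delta=\sqrt{k/(8gT)}$, so that $\delta^2\le\frac12$. Draw $J\in[k]^m$ uniformly. All rewards are Bernoulli with mean $\frac12$, except that for each user $i$ in block $\ell$, arm $J_\ell$ has mean $\frac{1+\delta v_i}2$. A profile $p$ earns $\frac n2+\frac\delta2\sum_\ell F_{\ell,J_\ell}(p)$ per round. By (b), the expected regret is at least
\begin{equation}\label{eq:kregret}
\frac{\delta T}2\sum_{\ell=1}^m\big(c-\E[G_{\ell,J_\ell}]\big),
\qquad\text{where }
G_{\ell,j}=\frac1T\sum_{t=1}^T\max\{F_{\ell,j}(p^{(t)}),0\}.
\end{equation}
By (a), $\sum_jG_{\ell,j}\le c$.

Fix $\ell$ and condition on the other coordinates of $J$. Let $\P_j$ be the law of the history when $J_\ell=j$, and let $\P_0$ be its law when all means in block $\ell$ are $\frac12$. Let $N_j$ count the plays of arm $j$ in block $\ell$, so that $\sum_jN_j=gT$. In the likelihood ratio of $\P_0$ to $\P_j$, all factors cancel except those for the rewards of these $N_j$ plays. Under $\P_0$, each such reward is a fresh fair bit and contributes $-\frac12\log(1-\delta^2)\le\delta^2$ to the expected logarithm. Hence $D(\P_0\|\P_j)\le\delta^2\E_0[N_j]$. By Pinsker's inequality and the concavity of the square root,
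\[
\frac1k\sum_{j=1}^k\E_j[G_{\ell,j}]
\le\frac1k\sum_{j=1}^k\left(\E_0[G_{\ell,j}]+c\delta\sqrt{\frac{\E_0[N_j]}2}\right)
\le\frac ck+c\delta\sqrt{\frac{gT}{2k}}\le\frac{3c}4.
\]
Thus \eqref{eq:kregret} is at least $\delta Tmc/8$. For one block, this equals $\sqrt{nkT}/(8\sqrt8)\ge\sqrt{nkT}/23$. For pairs, it equals $(1-\gamma)\lfloor n/2\rfloor\sqrt{kT}/32$, which gives the second inequality when $n\ge2$. When $n=1$, the second inequality follows from the first.
\end{proof}

\section{Proof of the upper bound (Section~\ref{sec:more})}\label{app:upper}

We use Hoeffding's inequality: an average of $r$ independent $[0,1]$-valued variables differs from its mean by more than $\sqrt{L/r}$ with probability at most $2e^{-2L}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The regret is at most $nT$, so we may assume $T>k$. Let $L=\log(nkT)$ and $w_{i,j}=(1-\gamma)\mu_{i,j}+\gamma\bar\mu_j$. The profile \eqref{eq:mix} earns $\sum_iw_i\cdot q_i$ per round, so the best feasible profile earns $\sum_i\max_jw_{i,j}$.

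\emph{The policy.} In a \emph{broadcast} round, the policy shows one arm to all users. It begins by broadcasting each arm once. Before any later round, let $N_{i,j}$ be the number of times user $i$ has been shown arm $j$, and let $M_j$ be the number of broadcasts of arm $j$. Estimate $\mu_{i,j}$ by the average of the corresponding $N_{i,j}$ rewards, and $\bar\mu_j$ by the average of the $nM_j$ broadcast rewards. Let $\hat w_{i,j}$ be the resulting estimate of $w_{i,j}$, and choose
\[
j_i\in\operatorname*{argmax}_{j\in[k]}\,(\hat w_{i,j}+\beta_{i,j}),
\qquad\text{where }
\beta_{i,j}=(1-\gamma)\sqrt{\frac L{N_{i,j}}}+\gamma\sqrt{\frac L{nM_j}}.
\]
With probability $1-\gamma$, the round is \emph{personalized}: each user $i$ is shown $j_i$. Otherwise, the policy broadcasts $j_I$ for a uniformly random user $I$. The marginals have the form \eqref{eq:mix} with $q_i$ concentrated on $j_i$. They are therefore feasible, and the round's regret is $\sum_i(\max_jw_{i,j}-w_{i,j_i})$.

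\emph{Confidence bounds.} The successive rewards for a given user and arm are i.i.d., as are the successive reward vectors from broadcasts of a given arm. A union bound over at most $2nkT$ choices of estimator and sample size shows that, with probability at least $1-4/(nkT)$, we have $|\hat w_{i,j}-w_{i,j}|\le\beta_{i,j}$ for all $i$ and $j$ in all rounds $t>k$. On this event, each such round has regret at most $2\sum_i\beta_{i,j_i}$. The complementary event contributes at most $4/k\le2$ to the expected regret, and the first $k$ rounds contribute at most $nk$.

\emph{Summing the widths.} With all quantities evaluated at the start of round $t$, define
\[
S_1=\E\sum_{t>k}\sum_{i=1}^n\frac{1-\gamma}{\sqrt{N_{i,j_i}}},
\qquad
S_2=\E\sum_{t>k}\sum_{i=1}^n\frac{\gamma}{\sqrt{M_{j_i}}}.
\]
Then $S_1$ is the expected sum of $\sum_iN_{i,j_i}^{-1/2}$ over the personalized rounds, and $S_2$ is $n$ times the expected sum of $M_{j_I}^{-1/2}$ over the broadcast rounds after round $k$. A counter increases whenever it appears in one of these latter sums. Since $\sum_{r=1}^Nr^{-1/2}\le2\sqrt N$, $\sum_jN_{i,j}\le T$, and $\sum_jM_j\le T$, the Cauchy--Schwarz inequality gives $S_1,S_2\le2n\sqrt{kT}$.

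Finally, $N_{i,j}\ge M_j$ implies $N_{i,j}^{-1/2}\le(1-\gamma)N_{i,j}^{-1/2}+\gamma M_j^{-1/2}$. Therefore
\[
2\,\E\sum_{t>k}\sum_{i=1}^n\beta_{i,j_i}
\le2\sqrt L\left((1-\gamma)(S_1+S_2)+\frac{S_2}{\sqrt n}\right)
\le8\big((1-\gamma)n+\sqrt n\big)\sqrt{kTL}.\qedhere
\]
\end{proof}

\end{document}
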